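# THE COST OF MEASURING TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transferability scores are often computed from very few target labels, in the hope that judging a model library is easier than learning from it. We determine when this is true for *transfer completeness*, the fraction of target descent energy captured by the best $q$ of $M$ source atoms. Consider a Gaussian tangent model with known source geometry, in which each atom overlaps at most $D$ others. The minimax error of estimating completeness from $n$ labels has order

$$\min\Big\{1,\ \sqrt{\tfrac{q\log\min(D,M/q)}{n}}+\tfrac{q\log(1+M/q^2)}{n}\Big\}$$

for all $n$ and $q\ge2$, once $D$ and $M/q$ exceed an absolute constant. In comparison, the performance of the best $q$ atoms can be attained up to excess risk of order $q\log(M/q)/n$. For unrestricted libraries, the error of measuring transfer is therefore the square root of the error of performing it. The lower bound also applies to any score that ranks libraries by completeness. Under limited overlap the comparison can reverse: a null-calibrated estimator measures completeness with too few labels to learn the transferred predictor. The lower bound embeds an error-correcting code in the source Gram matrix, and the upper bound needs no eigenvalue condition. We also give extensions to dense libraries.

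## 1 INTRODUCTION

Before labeling data for a new task, the owner of a model library would like to know what the library can contribute. Transferability scores try to answer this from a small pilot sample (Bao et al., 2019; Nguyen et al., 2020; You et al., 2021), although their rankings are sensitive to that sample (Claßen et al., 2026). Anonymous (2026) gives the question a precise estimand. Source updates define a dictionary of tangent fields, and the completeness $\chi_q$ is the largest fraction of target descent energy lying in the span of $q$ of them. That work proposes a plug-in estimate of $\chi_q$ and proves an oracle inequality for the transferred predictor. It does not determine how many labels the diagnostic itself requires.

There is reason to expect a large saving. The energy in a single known $M$-dimensional span can be estimated with order $\sqrt M$ labels, whereas learning the projection takes order $M$ (Dicker, 2014; Kong and Valiant, 2018). Further savings are possible when the signal is assumed sparse (Collier et al., 2017; Verzelen and Gassiat, 2018). Completeness, however, is meant to reveal whether a sparse approximation exists, so sparsity cannot be assumed.

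The closest results concern sparsity testing. Carpentier and Verzelen (2019) obtain sharp separation rates for orthonormal coordinates. For $q\gg\sqrt M$ their rates gain a logarithmic factor, as happens for other separable nonsmooth functionals (Cai and Low, 2011). Carpentier and Verzelen (2021) treat regression with either independent covariates or an unknown covariance. A source library falls under neither case. Its atoms are correlated, and their Gram matrix can be computed from unlabeled inputs. Completeness is then the value of a combinatorial optimization problem that does not separate over coordinates. To our knowledge, its minimax estimation rate has not been determined.

We make three contributions. First, we show that overlap can encode constraints among atoms that remain undetectable until the sample is large enough to learn the target. This adapts the coding lower bounds of property testing (Bogdanov et al., 2002; Ben-Sasson et al., 2005) to noisy regression. Second, we construct a matching estimator, which accounts for weak useful atoms in aggregate without locating them. It builds on subtraction of a null mean (Collier et al., 2017) and on screening connected sets in a Gram graph (Jin et al., 2014). The main new step is to show that null subtraction remains valid inside a constrained best-subset problem. Third, we extend the analysis to dense Gram matrices, where the condition number takes the place of the overlap degree.

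## 2 TRANSFER COMPLETENESS AND SOURCE OVERLAP

We use the squared-loss linear case of the transfer geometry (Anonymous, 2026, Remark 2.1), with Gaussian tangent features. After subtracting the base prediction and whitening, the target data are $n$ independent copies of

$$X\sim N(0,I_d),\qquad Y=\langle\theta,X\rangle+\xi,\qquad \xi\sim N(0,1),\tag{2.1}$$

where $\xi$ is independent of $X$. The descent field is $x\mapsto\langle\theta,x\rangle$, and its energy $R_0=\|\theta\|^2$ lies in $[1,2]$. No other assumption is made on $\theta$, and the dimension $d$ is arbitrary.

A library consists of known unit vectors $v_1,\dots,v_M\in\mathbb R^d$, called atoms, with Gram matrix $\mathbf G$. Let $P_A$ be the orthogonal projection onto $\operatorname{span}\{v_e:e\in A\}$. For $y\in\mathbb R^d$, define

$$\mathcal E_y(A)=\|P_Ay\|^2,\qquad F_q(y)=\max_{|A|\le q}\mathcal E_y(A),\qquad \chi_q=\frac{F_q(\theta)}{R_0}.\tag{2.2}$$

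The *overlap graph* joins $e\ne e'$ when $G_{ee'}\ne0$. Let $\mathfrak L(M,D)$ be the class of libraries whose overlap graph has maximum degree at most $D$. Atoms may be linearly dependent, and $D\ge M-1$ imposes no restriction. We compare the minimax error of measuring completeness with the minimax excess risk of using the library:

$$\mathcal R_{\rm meas}=\sup_{\mathfrak L(M,D)}\ \inf_{\hat\chi}\ \sup_\theta\ \mathbb E|\hat\chi-\chi_q|,$$

$$\mathcal R_{\rm use}=\sup_{\mathfrak L(M,D)}\ \inf_{\hat\theta}\ \sup_\theta\ \big\{\mathbb E\|\hat\theta-\theta\|^2-R_0(1-\chi_q)\big\}.$$

Both procedures know the library. The predictor $\hat\theta$ is not required to use only $q$ atoms.

**Remark 2.1.** In (2.1), both $\mathbf G$ and the noise level are known, and $R_0$ can be estimated at rate $n^{-1/2}$. The lower bounds below therefore arise from subset selection alone. They apply to every broader transfer model that contains (2.1).

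## 3 CALIBRATED COMPLETENESS

Write $[x]_a^b$ for $x$ clipped to $[a,b]$. The data enter through

$$s^2=\sum_iY_i^2,\qquad y=\frac1s\sum_iY_iX_i,\qquad \hat R=\big[s^2/n-1\big]_1^2 .\tag{3.1}$$

The vector $y$ behaves like $\mu+Z$, where $Z\sim N(0,I_d)$ and $\mu$ is a multiple of $\theta$ with $\|\mu\|^2$ of order $n$. Any estimate $\hat F$ of $F_q(\mu)$ gives

$$\hat\chi=\Big[\frac{1+\hat R}{n\hat R}\,\hat F\Big]_0^1.\tag{3.2}$$

The plug-in choice $\hat F=F_q(y)$ selects the most favorable noise, which can bias $\hat\chi$ by order $q\log(M/q)/n$. We remove this bias by placing a price on atoms and subtracting the profit that pure noise would earn at that price.

A *cluster* is a nonempty connected set of atoms. Two sets *touch* if they intersect or are joined by an edge, so sets that do not touch have orthogonal spans. A *packing* $\mathcal A$ is a family of pairwise nontouching clusters. Its size $|\mathcal A|$ is its total number of atoms, and its energy is $\mathcal E_y(\mathcal A)=\sum_{S\in\mathcal A}\mathcal E_y(S)$. Thus $F_q(y)$ is the largest energy of a packing of size at most $q$. For a family $\mathcal F$ of clusters and a price $\lambda\ge0$, put

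$$V_\lambda(y;\mathcal F)=\max_{\text{packings }\mathcal A\subset\mathcal F}\{\mathcal E_y(\mathcal A)-\lambda|\mathcal A|\},\qquad \nu(\lambda)=\mathbb E\,V_\lambda(Z;\text{all clusters}).\tag{3.3}$$

The null profit $\nu(\lambda)$ depends only on the library.

Prices alone recover only the concave envelope of $q\mapsto F_q$, so large interacting groups need separate treatment. Fix a threshold $\tau$, and call a cluster $S$ *active* if $\mathcal E_y(S)>\tau|S|$. For active $S$, let $\mathcal I(S)$ be its connected component, under touching, among the active clusters of size at most $|S|$. Call $S$ *certified* if

$$\sum_{S'\in\mathcal I(S)}\mathcal E_y(S')>q.\tag{3.4}$$

For a packing $\mathcal B$, let $\mathcal U_{\mathcal B}$ consist of the active, uncertified clusters that touch no member of $\mathcal B$. The estimator is

$$\hat F=\max_{\mathcal B}\Big[\mathcal E_y(\mathcal B)+\inf_{\lambda\in\{\tau,2\tau,\dots\}}\big\{\lambda(q-|\mathcal B|)+V_\lambda(y;\mathcal U_{\mathcal B})-\nu(\lambda)\big\}\Big],\tag{3.5}$$

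where $\mathcal B$ ranges over packings of certified clusters with $|\mathcal B|\le q$.

**Algorithm 1** Calibrated completeness

**Require:** Target sample, library of overlap degree at most $D$ with $D\ge3$, budget $q$, and a large absolute constant $C_0$.

1. Compute $y$ and $\hat R$ by (3.1).
2. Set $\tau=C_0\{\log D+\log(1+M/q^2)+\sqrt{n\log(D)/q}\}$.
3. Find the active clusters and apply the certification rule (3.4).
4. Compute $\hat F$ by (3.5) and **return** $\hat\chi$ from (3.2).

## 4 THEORETICAL PROPERTIES

Throughout, $c,C,D_0$ are positive absolute constants, and $\asymp$ denotes equality up to absolute constants. Proofs are in Appendix A. Define

$$\rho(D)=\min\Big\{1,\ \sqrt{\frac{q\log\min(D,M/q)}{n}}+\frac{q\log(1+M/q^2)}{n}\Big\}.$$

**Theorem 4.1.** *For all $n\ge1$, $q\ge2$, $D\ge D_0$ and $M\ge D_0q$,*

$$\mathcal R_{\rm meas}\asymp\rho(D).$$

*The rate is attained by Algorithm 1 when $D\le M/q$, and by the plug-in estimator otherwise. The lower bound holds for libraries with $\lambda_{\min}(\mathbf G)\ge c$.*

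*Moreover, there are two such libraries with the following property. Every rule for choosing the more complete one errs with probability at least $1/3$ on some target for which their completeness values differ by at least $c\rho(D)$.*

The hard libraries thus satisfy the restricted-eigenvalue condition of Anonymous (2026). The ranking statement covers every score computed from the target sample, whether or not it is designed to estimate $\chi_q$. For comparison, the cost of using a library follows from standard aggregation theory.

**Proposition 4.2.** *Under the same conditions, $\mathcal R_{\rm use}\asymp\min\{1,q\log(M/q)/n\}$. The rate is attained by a predictor with at most $2q$ atoms.*

For unrestricted libraries, these results give

$$\mathcal R_{\rm meas}\asymp\sqrt{\mathcal R_{\rm use}}.$$

A gap between $n^{-1/2}$ and $n^{-1}$ is familiar in fixed dimension. Here the slower rate carries the entire complexity $q\log(M/q)$, so none of the dimensional saving available for a single span survives.

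More generally, the numbers of labels needed for a sufficiently small error $\varepsilon$ are

$$n_{\rm meas}\asymp\frac{q\log\min(D,M/q)}{\varepsilon^2}+\frac{q\log(1+M/q^2)}{\varepsilon},\qquad n_{\rm use}\asymp\frac{q\log(M/q)}{\varepsilon}.$$

Hence $n_{\rm meas}=o(n_{\rm use})$ exactly when

$$\log D=o\{\varepsilon\log(M/q)\}\quad\text{and}\quad\log(1+M/q^2)=o\{\log(M/q)\}.$$

For example, take $M=q^{3/2}$ and fixed accuracy. Using the library takes order $q\log q$ labels. Measuring it takes order $q$ under bounded overlap and order $q\log q$ under unrestricted overlap.

Exact zeros in $\mathbf G$ are not essential to this behavior.

**Theorem 4.3.** *Let $q\ge2$, $\kappa\ge D_0$ and $M\ge D_0q$. Over libraries whose Gram matrix has condition number at most $\kappa$, the minimax measurement error lies between $c\rho(\kappa)$ and*

$$C\Big\{\sqrt{\frac{q\log\min(\kappa,M/q)}{n}}+\frac{q\log(M/q)}{n}\Big\}.\tag{4.1}$$

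*If in addition $\max_e\sum_{e'}|G_{ee'}|\le\kappa$, the same lower bound holds and the error is also at most*

$$C\Big\{\sqrt{\frac{q\log(\kappa+n/q)}{n}}+\frac{q\log(1+M/q^2)}{n}\Big\}.\tag{4.2}$$

Truncated at one, (4.1) matches the lower bound when $M\ge q^{2.1}$, when $\kappa\ge(M/q)^{0.1}$, or when $n\ge q\log^2(M/q)/\log\kappa$. Under the row-sum condition, (4.1) and (4.2) together give the optimal number of labels at fixed accuracy for all admissible $M$ and $q$.

## 5 CONCLUDING REMARKS

A pilot sample can reveal the value of a library before that value can be realized, but in the worst case only for coarse accuracy, limited overlap, and a library not much larger than $q^2$. The upper bounds assume Gaussian features and known geometry. They concern labels rather than computation, since best-subset optimization is NP-hard even without noise (Natarajan, 1995). The sharp rate under a condition-number bound alone remains open outside the regimes listed after Theorem 4.3.

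## REFERENCES

Anonymous (2026). The geometry of transfer. Submitted to *ICLR 2027*.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.

Bao, Y., et al. (2019). An information-theoretic approach to transferability in task transfer learning. *ICIP*.

Ben-Sasson, E., Harsha, P., and Raskhodnikova, S. (2005). Some 3CNF properties are hard to test. *SIAM Journal on Computing*, 35.

Bogdanov, A., Obata, K., and Trevisan, L. (2002). A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics*, 47.

Carpentier, A. and Verzelen, N. (2021). Optimal sparsity testing in linear regression model. *Bernoulli*, 27.

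Claßen, N., Sourget, T., Juodelyte, D., van der Goot, R., and Cheplygina, V. (2026). Robustness of transferability estimation metrics for medical imaging. *arXiv:2608.09999*.

Collier, O., Comminges, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45.

Das, A. and Kempe, D. (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4.

Jin, J., Zhang, C.-H., and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *JMLR*, 15.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

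Kyng, R., Luh, K., and Song, Z. (2020). Four deviations suffice for rank 1 matrices. *Advances in Mathematics*, 375.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24.

Nguyen, C., Hassner, T., Seeger, M., and Archambeau, C. (2020). LEEP: A new measure to evaluate transferability of learned representations. *ICML*.

Sipser, M. and Spielman, D. A. (1996). Expander codes. *IEEE Transactions on Information Theory*, 42.

Verzelen, N. (2012). Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, 6.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24.

You, K., Liu, Y., Wang, J., and Long, M. (2021). LogME: Practical assessment of pre-trained models for transfer learning. *ICML*.

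# APPENDIX

## A THEORETICAL DETAILS AND PROOFS

We repeatedly use $\mathbb E\exp\{\mathcal E_Z(A)/4\}\le2^{|A|/2}$ for $Z\sim N(0,I_d)$. Summing over subsets and applying Jensen's inequality gives

$$\mathbb EF_{3q}(Z)\le Cq\log(M/q).\tag{A.1}$$

### A.1 Gaussian Reduction and Prediction

**Lemma A.1.** *Suppose that $\mathbb E|\hat F(\mu+Z)-F_q(\mu)|\le a+b\|\mu\|^2$ for every $\mu$. Then (3.2) satisfies $\mathbb E|\hat\chi-\chi_q|\le C(a/n+b+n^{-1/2})$.*

*Proof.* Put $\sigma^2=1+R_0$. Given the labels,

$$y\sim N(\mu,\ I-\theta\theta^\top/\sigma^2),\qquad\mu=s\theta/\sigma^2.$$

The variance along $\theta$ is $\sigma^{-2}$, so this density is at most $\sigma\le\sqrt3$ times the density of $N(\mu,I)$. Since $\mathbb E\|\mu\|^2=nR_0/\sigma^2\le n$, we obtain $\mathbb E|\hat F(y)-F_q(\mu)|\le\sqrt3(a+bn)$.

Let $\hat N=n\hat R/(1+\hat R)\ge n/2$. Because $F_q(\mu)=\chi_q\|\mu\|^2$,

$$|\hat\chi-\chi_q|\le\frac2n|\hat F(y)-F_q(\mu)|+\Big|\frac{\|\mu\|^2}{\hat N}-1\Big|.$$

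The last term has mean $O(n^{-1/2})$, since $s^2/\sigma^2$ is chi-squared with $n$ degrees of freedom. □

For the plug-in estimator,

$$|F_q(\mu+Z)-F_q(\mu)|\le2\max_{|A|\le q}|\langle P_A\mu,Z\rangle|+F_q(Z).\tag{A.2}$$

The maximum is at most $\|\mu\|F_q(Z)^{1/2}$. Using (A.1), the inequality $2\|\mu\|\le\sqrt n+\|\mu\|^2/\sqrt n$, and Lemma A.1, its error on every library is at most

$$C\min\Big\{1,\sqrt{q\log(M/q)/n}\Big\}.\tag{A.3}$$

*Proof of Proposition 4.2.* Let $\bar y=n^{-1}\sum_iY_iX_i$. Let $T$ be the union of all $q$-atom spans, intersected with the ball of radius two. The star estimator (Audibert, 2007) first takes a nearest point $t_1\in T$ to $\bar y$. It then takes a nearest point $\hat\theta$ to $\bar y$ on the segments joining $t_1$ to points of $T$. By Liang et al. (2015, Lemma 1),

$$\|t-\bar y\|^2-\|\hat\theta-\bar y\|^2\ge\|\hat\theta-t\|^2/18\qquad(t\in T).$$

Since $\hat\theta-t$ uses at most $3q$ atoms,

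$$\|\hat\theta-\theta\|^2-\|t-\theta\|^2\le2\langle\hat\theta-t,\bar y-\theta\rangle-\|\hat\theta-t\|^2/18\le18F_{3q}(\bar y-\theta).$$

Now $\bar y-\theta=(s/n)(y-\mu)+\{s^2/(n\sigma^2)-1\}\theta$. The density comparison above and (A.1) bound the expected right side by $Cq\log(M/q)/n$. The excess risk is also bounded by an absolute constant.

For the lower bound, take orthonormal atoms and $\theta=v_1+\delta$, where $\delta$ uses $q-1$ other atoms and $\|\delta\|\le1$. Then $\chi_q=1$, and the usual Fano bound for sparse regression gives $c\min\{1,q\log(M/q)/n\}$ (Verzelen, 2012). □

### A.2 Null Calibration under Bounded Overlap

In this subsection $y=\mu+Z$, $D\ge3$, and

$$\tau\ge C_0\{\log D+\log(1+M/q^2)\}.\tag{A.4}$$

We take $C_0$ large enough to absorb the powers of $D$ in the geometric series below and to ensure $\sqrt M e^{-\tau/400}\le q$.

Let $N_j(S)$ be the set of atoms within graph distance $j$ of $S$, so that $|N_j(S)|\le|S|D^{j+1}$. A given atom lies in at most $D^{2k-2}$ clusters of size $k$, because each is traced by a walk of length $2k-2$ around a spanning tree.

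**Lemma A.2.** *For $k\ge1$ and $j\ge0$, the sum over clusters of size $k$ satisfies*

$$\sum_{|S|=k}\mathcal E_\mu(N_j(S))\le D^{3k+2j}\|\mu\|^2.$$

*Proof.* If $N_j(S')$ touches $N_j(S)$, then $S'$ meets $N_{2j+1}(S)$. There are at most $kD^{2k+2j}\le D^{3k+2j}$ such clusters $S'$ of size $k$, including $S$. Greedy coloring therefore partitions the clusters into at most that many classes, each with pairwise nontouching neighborhoods. By orthogonality, each class contributes at most $\|\mu\|^2$. □

Call $S$ *weak* if $\mathcal E_\mu(S)\le\tau|S|/4$, and *strong* otherwise. These labels are deterministic. By Lemma A.2,

$$\#\{\text{strong clusters of size }k\}\le D^{3k}\|\mu\|^2.\tag{A.5}$$

Strong clusters need no calibration, as the next lemma shows.

**Lemma A.3.** *There is a random variable $W\ge0$ with $\mathbb EW\le21\|\mu\|^2\log D$ such that every packing $\mathcal A$ of strong clusters with $|\mathcal A|\le q$ satisfies*

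$$|\mathcal E_y(\mathcal A)-\mathcal E_\mu(\mathcal A)|\le\tau q+5W/\tau.$$

*Proof.* For strong $S$,

$$|\mathcal E_y(S)-\mathcal E_\mu(S)|\le2\sqrt{\mathcal E_\mu(S)\mathcal E_Z(S)}+\mathcal E_Z(S)\le\tau|S|+\frac{5\mathcal E_\mu(S)\mathcal E_Z(S)}{\tau|S|}.$$

Summing over the packing proves the inequality with

$$W=20\|\mu\|^2\log D+\sum_S\mathcal E_\mu(S)\big(\mathcal E_Z(S)/|S|-20\log D\big)_+.$$

For $|S|=k$, the positive part has mean at most $4\cdot2^{k/2}D^{-5k}$. Lemma A.2 now gives the bound on $\mathbb EW$. □

For $\lambda\ge\tau$, call $S$ *$\lambda$-false* if it is weak and $\mathcal E_y(S)>\lambda|S|$. Put $w_S=\mathcal E_y(S)\mathbf 1\{S\text{ is }\lambda\text{-false}\}$, which is either zero or at least one. A *chain* is a sequence of distinct clusters in which two members touch exactly when they are consecutive. Its size is the sum of their sizes. Shortest paths in the touching graph are chains. For an atom $e$, define

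$$\Xi_\lambda(e,k)=\sum\ \prod_iw_{S_i}^2,$$

where the sum runs over chains $(S_1,S_2,\dots)$ of size at least $k$ with $e\in S_1$.

**Lemma A.4.** *For $\lambda\ge\tau$ and $k\ge1$, we have $\mathbb E\,\Xi_\lambda(e,k)\le e^{-\lambda k/100}$. The same holds for $y=t\mu+Z$ with $t\in[0,1]$, keeping the weak clusters fixed.*

*Proof.* If $S$ is $\lambda$-false, then $\|P_St\mu\|\le\|P_Sy\|/2$. Hence $\mathcal E_Z(S)\ge\mathcal E_y(S)/4>\lambda|S|/4$, and

$$\mathbb Ew_S^4\le C\,\mathbb E\exp\{\mathcal E_Z(S)/4-\lambda|S|/32\}\le e^{-\lambda|S|/40}.$$

The odd-numbered members of a chain have orthogonal spans and therefore independent weights. The same is true of the even-numbered members. By Cauchy–Schwarz, a chain of size $N$ satisfies $\mathbb E\prod_iw_{S_i}^2\le e^{-\lambda N/80}$.

There are at most $2^N$ choices of the successive sizes $k_i$. At most $k_{i-1}D^{2k_i}$ clusters of size $k_i$ touch the preceding one, and $\prod_ik_i\le2^N$. Thus at most $(4D^2)^N$ chains of size $N$ start at $e$. Sum over $N\ge k$. □

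The weak clusters can earn a profit far larger than $\|\mu\|^2$, so bounding that profit is not enough. We show that it is close to the null profit. Write $V^{\rm w}_\lambda(y)=V_\lambda(y;\text{weak clusters})$.

**Lemma A.5.** *The variable $\eta=\sup_{\lambda\in\{\tau,2\tau,\dots\}}|V^{\rm w}_\lambda(y)-\nu(\lambda)|$ satisfies*

$$\mathbb E\eta\le Ce^{-\tau/400}(\|\mu\|^2+\sqrt M).$$

*Proof.* Fix $\lambda$. Only $\lambda$-false clusters are needed in an optimal weak packing. Break ties by a fixed additive weight on clusters with distinct subset sums. The optimum is then determined separately on each touching component of the $\lambda$-false clusters.

For a weak cluster $S$ and $j\ge0$, solve the same problem using only clusters contained in $N_j(S)$. Let $\zeta_{S,j}$ equal $\mathcal E_y(S)-\lambda|S|$ if this solution contains $S$, and zero otherwise. Set $\zeta_{S,-1}=0$ and $f_{S,j}=\zeta_{S,j}-\zeta_{S,j-1}$. Then

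$$V^{\rm w}_\lambda(y)=\sum_{S\text{ weak}}\ \sum_{j\ge0}f_{S,j}(y).$$

This sum is finite, and $f_{S,j}$ is an even function of $P_{N_j(S)}y$.

If $f_{S,j}\ne0$, then $S$ is $\lambda$-false. For $j\ge1$, its component must also reach distance $j$ from $S$. In either case, some chain of $\lambda$-false clusters starts with $S$ and has size at least $|S|+j$. As $|f_{S,j}|\le w_S$, it follows that $f_{S,j}^2\le\Xi_\lambda(e,|S|+j)$ for any $e\in S$.

Put $P=P_{N_j(S)}$ and $g(t)=\mathbb Ef_{S,j}(t\mu+Z)$. Evenness gives $g'(0)=0$, and differentiating the Gaussian density gives

$$g''(t)=\mathbb E\big[f_{S,j}(t\mu+Z)\{\langle P\mu,Z\rangle^2-\|P\mu\|^2\}\big].$$

Cauchy–Schwarz and Lemma A.4 imply $|g(1)-g(0)|\le\|P\mu\|^2e^{-\lambda(|S|+j)/200}$. Summing with Lemma A.2,

$$|\mathbb EV^{\rm w}_\lambda(\mu+Z)-\mathbb EV^{\rm w}_\lambda(Z)|\le\|\mu\|^2\sum_{k\ge1,\,j\ge0}D^{3k+2j}e^{-\lambda(k+j)/200}\le e^{-\lambda/400}\|\mu\|^2.$$

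Next, by (A.5),

$$0\le\nu(\lambda)-\mathbb EV^{\rm w}_\lambda(Z)\le\sum_{S\text{ strong}}\mathbb E(\mathcal E_Z(S)-\lambda|S|)_+\le e^{-\lambda/400}\|\mu\|^2.$$

Finally, $V^{\rm w}_\lambda$ is a maximum of finitely many quadratics, and $\|\nabla V^{\rm w}_\lambda\|^2\le4\sum_Sw_S$ almost everywhere. The Gaussian Poincaré inequality and Lemma A.4 give $\operatorname{Var}V^{\rm w}_\lambda(y)\le4Me^{-\lambda/100}$. Combine these three bounds and sum over the price grid. □

Certification could spoil this calibration by removing many false clusters from the priced family. The size restriction in the definition of $\mathcal I(S)$ prevents this.

**Lemma A.6.** *Let $\Phi$ be the sum of $\mathcal E_y(S)$ over weak certified clusters. Then $\mathbb E\Phi\le q+e^{-\tau/400}\|\mu\|^2$.*

*Proof.* Use the weights $w_S$ at price $\tau$, and let $S$ be weak and certified.

Suppose first that all of $\mathcal I(S)$ is weak. By (3.4), $w_S\le q^{-1}\sum_{S'\in\mathcal I(S)}w_Sw_{S'}$. Each ordered pair $(S,S')$ forms the two ends of a chain of $\tau$-false clusters, with a one-member chain when $S=S'$. These clusters $S$ therefore contribute at most $q^{-1}\sum_e\Xi_\tau(e,1)$, whose mean is at most $Me^{-\tau/100}/q\le q$.

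Otherwise, take a shortest path in $\mathcal I(S)$ from $S$ to a strong cluster $S'$. Deleting $S'$ and reversing the path gives a chain of $\tau$-false clusters. Its first member touches $S'$, its last member is $S$, and its size is at least $|S|\ge|S'|$. These clusters $S$ contribute at most

$$\sum_{S'\text{ strong}}\ \sum_{e\in N_1(S')}\Xi_\tau(e,|S'|).$$

By (A.5) and Lemma A.4, the mean is at most $\|\mu\|^2\sum_kkD^{3k+2}e^{-\tau k/100}\le e^{-\tau/400}\|\mu\|^2$. □

The remaining ingredient converts a price into a feasible packing. It is a rounding argument of Shapley–Folkman type.

**Lemma A.7.** *Let $\mathcal F$ be any family of active, uncertified clusters, and let $0\le b\le q$. Some packing $\mathcal A\subset\mathcal F$ with $|\mathcal A|\le b$ satisfies*

$$\inf_{\lambda\in\{\tau,2\tau,\dots\}}\{\lambda b+V_\lambda(y;\mathcal F)\}\le\mathcal E_y(\mathcal A)+q+\tau q.$$

*Proof.* Each touching component of $\mathcal F$ lies in $\mathcal I(S)$ for a largest member $S$ of that component. Its total energy is therefore at most $q$.

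Let $\lambda_*$ minimize the convex piecewise linear function $\lambda b+V_\lambda(y;\mathcal F)$ over $[0,\infty)$. Its right derivative shows that some packing optimal at $\lambda_*$ has size at most $b$. If $\lambda_*=0$, take this packing as $\mathcal A$. Its energy equals the minimum.

If $\lambda_*>0$, the left derivative gives an optimal packing of size at least $b$. Pass from the first packing to the second, one component at a time. Every intermediate packing is optimal. Thus there are optimal packings $\mathcal A,\mathcal A'$ that differ on at most one component and satisfy $|\mathcal A|\le b\le|\mathcal A'|$. Hence

$$\lambda_*b+V_{\lambda_*}(y;\mathcal F)\le\mathcal E_y(\mathcal A')\le\mathcal E_y(\mathcal A)+q.$$

In both cases, rounding $\lambda_*$ up to the grid costs at most $\tau q$. □

**Proposition A.8.** *Under (A.4), the estimator (3.5) satisfies*

$$\mathbb E|\hat F-F_q(\mu)|\le C\big(\tau q+\|\mu\|^2\log(D)/\tau\big).$$

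*Proof.* To bound $\hat F$ from above, fix $\mathcal B$ in (3.5), and let $\mathcal F$ consist of the strong members of $\mathcal U_{\mathcal B}$. Splitting a packing into its strong and weak parts gives

$$V_\lambda(y;\mathcal U_{\mathcal B})-\nu(\lambda)\le V_\lambda(y;\mathcal F)+\eta.$$

Apply Lemma A.7 with $b=q-|\mathcal B|$. The resulting $\mathcal A\cup\mathcal B$ is a packing of size at most $q$. Its weak members have total energy at most $\Phi$, and Lemma A.3 applies to its strong members. Thus

$$\hat F\le F_q(\mu)+q+2\tau q+5W/\tau+\eta+\Phi.$$

To bound $\hat F$ from below, fix a set $A^\star$ attaining $F_q(\mu)$ and split it into connected components. Discard the weak components, losing at most $\tau q/4$ of $\mu$-energy. Apply Lemma A.3 to the rest. Then discard the inactive components, losing at most $\tau q$ of $y$-energy. Divide what remains into a certified packing $\mathcal B$ and an uncertified packing $\mathcal A$. We have $|\mathcal A|+|\mathcal B|\le q$ and

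$$\mathcal E_y(\mathcal A)+\mathcal E_y(\mathcal B)\ge F_q(\mu)-3\tau q-5W/\tau.$$

Let $\Phi'$ be the total energy of the $\tau$-false clusters touching $A^\star$. Since $A^\star$ is deterministic, Lemma A.4 gives $\mathbb E\Phi'\le qD^2e^{-\tau/100}\le q$.

At any grid price $\lambda$, take the optimal weak packing and remove the members that are certified or touch $A^\star$. The remainder, together with $\mathcal A$, is a packing in $\mathcal U_{\mathcal B}$. Therefore

$$V_\lambda(y;\mathcal U_{\mathcal B})\ge\mathcal E_y(\mathcal A)-\lambda|\mathcal A|+V^{\rm w}_\lambda(y)-\Phi-\Phi'.$$

Substitution in (3.5) yields

$$\hat F\ge F_q(\mu)-3\tau q-5W/\tau-\eta-\Phi-\Phi'.$$

Take expectations, using Lemmas A.3, A.5 and A.6. □

### A.3 Libraries That Encode a Code

We use the following standard consequence of the expansion of random biregular graphs (Sipser and Spielman, 1996). There are absolute constants $t\in\mathbb N$ and $\gamma>0$ such that, for every $q\ge2$, there are an integer $h\le q/2$ and nonempty sets $J_1,\dots,J_q\subset[h]$ with two properties:

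- Each set has at most $t$ elements, and each element lies in at most $t$ sets.
- For every nonempty $I\subset[q]$ with $|I|\le k:=\lceil\gamma q\rceil$, some element lies in exactly one of the sets $J_i$, $i\in I$.

For large $q$, this is unique-neighbor expansion. The finitely many remaining values are covered by taking $J_i=\{1\}$, after increasing $t$ and decreasing $\gamma$.

For an integer $m\ge2$ and $\omega\in\mathbb Z_m^h$, define the codeword $x(\omega)\in\mathbb Z_m^q$ by $x_i(\omega)=\sum_{j\in J_i}\omega_j$. When $\omega$ is uniform, any $k$ coordinates of $x(\omega)$ are independent and uniform. This follows by repeatedly removing a coordinate that has a unique neighbor.

The library has $q$ blocks. Block $i$ contains one atom for each local assignment $\alpha\in\mathbb Z_m^{J_i}$, obtained by normalizing

$$\tilde v_{i,\alpha}=u_i+f_{i,\sum_j\alpha_j}+p_{i,\alpha}+\sum_{i'\ne i}\ \sum_{j\in J_i\cap J_{i'}}\operatorname{sign}(i'-i)\,g_{\{i,i'\},j,\alpha_j}.\tag{A.6}$$

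All the vectors $u,f,p,g$ with distinct names or indices are orthonormal. The $g$ terms cancel between atoms whose assignments agree.

There are at most $qm^t$ atoms, and each has nonzero inner product with at most $t^2m^t$ atoms, itself included. The private coordinates $p_{i,\alpha}$ give $\lambda_{\min}(\mathbf G)\ge1/(t^2+3)$. Consequently, the overlap degree, the absolute row sums, and the condition number are all at most $(t^2+3)^2m^t$. We pad the library to size $M$ with fresh orthonormal vectors.

For $x\in\mathbb Z_m^q$ and $0<\varepsilon\le1/36$, define the target

$$\theta_x=q^{-1/2}\sum_i(u_i+\varepsilon f_{i,x_i}),\qquad\|\theta_x\|^2=1+\varepsilon^2.$$

Let $\operatorname{agr}(x)$ be the largest fraction of coordinates on which $x$ agrees with a codeword. Put $\beta=(2\varepsilon+\varepsilon^2)/3$.

**Lemma A.9.** *For every $x$, we have $F_q(\theta_x)\le1/3+\beta\operatorname{agr}(x)$. Equality holds when $x$ is a codeword.*

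*Proof.* If $x=x(\omega)$, sum the vectors $\tilde v_{i,\omega|_{J_i}}$ over $i$. The $g$ terms cancel, so the sum has squared norm $3q$ and inner product $\sqrt q(1+\varepsilon)$ with $\theta_x$. This gives $F_q(\theta_x)\ge(1+\varepsilon)^2/3=1/3+\beta$.

For the upper bound, $qF_q(\theta_x)$ is the maximum of $2\langle\sqrt q\theta_x,z\rangle-\|z\|^2$ over combinations $z$ of at most $q$ atoms. Fix such a combination, with $n_i$ atoms in block $i$. Let $z_i$ be its restriction to the coordinates $u_i,f_{i,\cdot},p_{i,\cdot}$. Assign block $i$ the value $2\langle u_i+\varepsilon f_{i,x_i},z_i\rangle-\|z_i\|^2$. All other coordinates contribute nonpositively. There are three kinds of block.

*Blocks with $n_i\ne1$.* An empty block has value zero. For $n_i\ge2$, the $f$ coordinates and the $p$ coordinates of $z_i$ each sum to $\langle u_i,z_i\rangle$, and each group has at most $n_i$ nonzero entries. Hence $\|z_i\|^2\ge(1+2/n_i)\langle u_i,z_i\rangle^2$. The value is at most

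$$\big(\sqrt{n_i/(n_i+2)}+\varepsilon\big)^2\le n_i/4+3\varepsilon.$$

*Single-atom blocks that disagree with another single-atom block on a shared index.* The corresponding $g$ coordinate of this atom is used by no other selected atom. Charge its square to block $i$. The value is then at most $(1+\varepsilon)^2/4\le n_i/4+3\varepsilon$.

*The remaining blocks.* Their assignments agree pairwise, so they extend to one $\omega\in\mathbb Z_m^h$. Each has value at most

$$1/3+\beta\mathbf 1\{x_i(\omega)=x_i\}=n_i/4+1/12+\beta\mathbf 1\{x_i(\omega)=x_i\}.$$

Sum over the blocks, using $3\varepsilon\le1/12$ and $\sum_in_i\le q$. □

Completeness thus separates codewords from typical words. We next show that the target sample does not. Let $Q_x$ be the law of the sample under $\theta_x$. Let $\bar Q$ be its mixture over uniform $x$, and let $Q_{\rm code}$ be its mixture over $x=x(\omega)$ with uniform $\omega$.

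**Lemma A.10.** *The chi-squared divergence of $Q_{\rm code}$ from $\bar Q$ is at most $2^qm^{-k}e^{4n\varepsilon^2}$.*

*Proof.* Put $L_x=dQ_x/d\bar Q$. Let $\mathcal K$ be the positive semidefinite operator on $L_2(\mathbb Z_m^q)$, under the uniform probability measure, with kernel $\mathbb E_{\bar Q}L_xL_{x'}$.

Permuting the vectors $f_{i,\cdot}$ within a block is an orthogonal transformation that preserves $\bar Q$. The kernel therefore depends only on the set $\{i:x_i=x_i'\}$. It follows that $\mathcal K$ is a linear combination of conditional expectations given subsets of coordinates. It thus acts as a scalar $\lambda_I\ge0$ on the Hoeffding subspace indexed by $I\subset[q]$. This subspace has dimension $(m-1)^{|I|}$, and $\lambda_\varnothing=1$.

Jensen's inequality bounds the trace of $\mathcal K$:

$$\sum_I\lambda_I(m-1)^{|I|}=\mathbb E_x\mathbb E_{Q_x}L_x\le\mathbb E_{x,x'}\mathbb E_{Q_x}\frac{dQ_x}{dQ_{x'}}=\mathbb E_{x,x'}\big(1-2\|\theta_x-\theta_{x'}\|^2\big)^{-n/2}\le e^{4n\varepsilon^2}.$$

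The last step uses $\|\theta_x-\theta_{x'}\|^2\le2\varepsilon^2$.

Let $\varphi$ be the density of $x(\omega)$ relative to the uniform law, with Hoeffding components $\varphi_I$. By $k$-wise independence, $\varphi_I=0$ for $1\le|I|\le k$. For $|I|>k$, the marginal density on $I$ has mean one and is at most $m^{|I|-k}$. Hence $\|\varphi_I\|^2\le m^{|I|-k}\le2^qm^{-k}(m-1)^{|I|}$. The divergence equals

$$\langle\varphi,\mathcal K\varphi\rangle-1=\sum_{|I|>k}\lambda_I\|\varphi_I\|^2,$$

and the trace bound finishes the proof. □

*Proof of Theorem 4.1.* For $D>M/q$, the upper bound is (A.3). For $D\le M/q$, Proposition A.8 and Lemma A.1 bound the error of Algorithm 1 by

$$C\Big\{\sqrt{\frac{q\log D}{n}}+\frac{q\log D}{n}+\frac{q\log(1+M/q^2)}{n}\Big\}.\tag{A.7}$$

Since the error is also at most one, it is at most $C\rho(D)$.

*First term of the lower bound.* Let $L=\min(D,M/q)$, and take the largest $m$ with $(t^2+3)^2m^t\le L$. For large $D_0$, this $m$ exceeds any prescribed constant and satisfies $\log m\ge c\log L$. Set

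$$\varepsilon=\min\Big\{\frac1{36},\sqrt{\frac{\gamma q\log m}{16n}}\Big\}.$$

By Lemma A.10, the divergence is at most $(2m^{-3\gamma/4})^q\le0.01$. The two mixtures are therefore within $0.05$ in total variation.

For uniform $x$, a union bound gives

$$\mathbb P\{\operatorname{agr}(x)\ge3/4\}\le m^{q/2}2^qm^{-3q/4}\le0.01.$$

Outside this event, Lemma A.9 places $\chi_q$ below its codeword value by at least $\beta/\{4(1+\varepsilon^2)\}\ge\varepsilon/7$. Thresholding an estimator at the midpoint of this gap gives a test between the two mixtures. Every estimator therefore has error at least $\varepsilon/14$ with probability at least $0.4$ on some target.

*Second term of the lower bound.* We use the sparse-mixture argument of Ingster et al. (2010). Now let $m=\lfloor M/q\rfloor$, and take orthonormal atoms $f_{i,a}$ for $i\in[q]$ and $a\in[m]$, padded to size $M$. Take further orthonormal directions $u$ and $f'_{i,a}$, orthogonal to the library. Let $\theta=u+\delta$, where $x$ is uniform and

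$$\delta=\varepsilon q^{-1/2}\sum_if_{i,x_i}\qquad\text{or}\qquad\delta=\varepsilon q^{-1/2}\sum_if'_{i,x_i}.$$

Completeness equals $\varepsilon^2/(1+\varepsilon^2)$ under the first prior and zero under the second.

Compare each mixture with the law under which $Y-\langle u,X\rangle\sim N(0,1+\varepsilon^2)$ is independent of $X$. By Mehler's formula, the likelihood ratios for $\delta$ and $\delta'$ have inner product $\{1-\langle\delta,\delta'\rangle/(1+\varepsilon^2)\}^{-n}$. For $\varepsilon\le1$, this is at most $e^{2n\langle\delta,\delta'\rangle}$. Each mixture likelihood ratio therefore has second moment at most $\{1+(e^{2n\varepsilon^2/q}-1)/m\}^q$. With

$$\varepsilon^2=\min\Big\{1,\frac q{2n}\log\Big(1+\frac m{100q}\Big)\Big\},$$

the second moment is at most $e^{0.01}$, so the two mixtures are within $0.11$ in total variation. The completeness gap is at least $c\min\{1,q\log(1+M/q^2)/n\}$. Taking the stronger of the two constructions proves the lower bound.

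*Ranking.* In either construction, all targets have the same norm and have inner product one with a fixed unit vector, namely $q^{-1/2}\sum_iu_i$ or $u$. Form a second library by rotating this vector toward a fresh direction and adding $M-1$ fresh orthonormal atoms. Its completeness is the same for all the targets, and the rotation can place it at the midpoint of the gap. A ranking rule is then a test between the two mixtures, so the same error probabilities apply. □

### A.4 Dense Source Libraries

*Proof of Theorem 4.3.* For the lower bounds, use the preceding constructions with $L=\min(\kappa,M/q)$. Both satisfy the condition-number and row-sum restrictions.

For (4.1), we cover the set $\{P_Az:|A|\le q\}$ for a fixed unit vector $z$. The argument uses the greedy progress bound familiar from Das and Kempe (2011). Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\mathbf G$, and fix $\delta\in(0,1]$ and $A$.

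Starting from $A'=\varnothing$, put $r=z-P_{A'}z$ and list the atoms with $\langle v_e,r\rangle^2\ge\lambda_-\delta^2/(2q)$. The list depends only on $A'$, is disjoint from it, and has at most $2\kappa q/\delta^2$ entries. While $\|P_Ar\|>\delta$, add to $A'$ all listed atoms that belong to $A$, and repeat.

In each round, $\sum_{e\in A}\langle v_e,r\rangle^2>\lambda_-\delta^2$, and the listed atoms contribute at least $\lambda_-\delta^2/2$. Thus $\|r\|^2$ decreases by at least $\delta^2/(2\kappa)$. After at most $2\kappa/\delta^2$ rounds,

$$\|P_Az-P_{A'}z\|=\|P_Ar\|\le\delta.$$

The final set $A'$ is determined by a binary string of length $\lfloor4\kappa^2q/\delta^4\rfloor$ with at most $q$ ones, which records the choices from the successive lists. The covering number at radius $\delta$ is therefore at most $(4e\kappa^2/\delta^4)^q$. Dudley's entropy bound gives

$$\mathbb E\max_{|A|\le q}|\langle P_Az,Z\rangle|\le C\sqrt{q\log\kappa}.$$

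Equations (A.1)–(A.3) and Lemma A.1 now prove (4.1).

For (4.2), we sparsify $\mathbf G$ using the following theorem of Kyng et al. (2020). For vectors $a_i$ and independent, finitely supported real variables $\xi_i$, some outcome satisfies

$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)a_ia_i^\top\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(a_ia_i^\top)^2\Big\|^{1/2}.$$

Set $\delta=\min\{1/2,\sqrt{q/n}\}$ and $h=\delta^2/(256\kappa^3)$. For each pair $e<e'$ with $0<|G_{ee'}|<h$, take $\xi\in\{0,h\}$ with mean $|G_{ee'}|$. Take the corresponding vector to be $a=\mathbf 1_e+\operatorname{sign}(G_{ee'})\mathbf 1_{e'}\in\mathbb R^M$.

By the row-sum condition, the right side above is at most $8\sqrt{h\kappa}$. The diagonal entries then show that each row retains at most $9\kappa/h$ of these pairs. The off-diagonal part of the discrepancy has norm at most $16\sqrt{h\kappa}=\delta/\kappa$.

Replace each of these small entries of $\mathbf G$ by $\operatorname{sign}(G_{ee'})\xi$, and keep all other entries. The resulting matrix $\mathbf G_0$ has unit diagonal and overlap degree at most $10\kappa/h$, and $\|\mathbf G_0-\mathbf G\|\le\delta/\kappa$.

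Let $V$ have the atoms as columns. Since $\lambda_{\min}(\mathbf G)\ge1/\kappa$, we can write $\mathbf G_0=V^\top(I+H)V$ with $H$ symmetric and $\|H\|\le\delta$. The library $(I+H)^{1/2}V$ has Gram matrix $\mathbf G_0$. Each of its subset projections differs from the original by $O(\delta)$ in operator norm, so its completeness differs by $O(\delta)$.

Run Algorithm 1 on this library with $D=\lceil10\kappa/h\rceil$. The bound (A.7) holds for every $D\ge3$, and here $\log D\le C\log(\kappa+n/q)$. This proves (4.2). □
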